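# A Short Proof of the Approximation Guarantee for Collision Counting LSH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Collision Counting LSH* (C2LSH), due to Gan, Feng, Fang and Ng, returns a $c^2$-approximate nearest neighbor of a fixed query with constant probability, where $c\ge2$ is an integer. The existing proof treats missed neighbors and false positives separately. It uses Hoeffding's inequality twice and gives success probability $\frac12-\delta$, where $\delta$ is an error parameter.

In this paper, we bound the two errors by complementary parts of one binomial distribution, whose terms add up to 1. The proof quotes no concentration inequality and no earlier result on hashing. With the original algorithm and parameters, it gives success probability at least $\frac12$. As in the original analysis, the random shifts must be uniform modulo the bucket widths, and a nonzero nearest neighbor distance must lie in the range of radii supported by the index. We show that neither end of this range condition can be removed.

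**Categories and Subject Descriptors:** H.3.1 [Content Analysis and Indexing]: Indexing Methods

**Keywords:** Locality-Sensitive Hashing, Collision Counting, Change of Measure

## 1. INTRODUCTION

Exact nearest neighbor (NN) search is expensive in high-dimensional Euclidean space, so one often accepts an object whose distance to the query is within a given factor of the minimum. Locality-Sensitive Hashing (LSH) [8, 3] finds such objects with random hash functions that favor collisions between close pairs. The C2LSH method of Gan et al. [4] keeps $m$ hash tables and gradually widens the query's bucket in each. An object becomes a candidate once it has met the query in a fraction $\alpha$ of the tables.

The main theorem of [4] states that this search returns a $c^2$-approximate NN with constant probability. Its proof first derives the sensitivity of the widened buckets from results in [3, 10]. It then applies Hoeffding's inequality [5] to the true NN. For distant objects, it combines a monotonicity argument, Hoeffding's inequality again, and Markov's inequality. Adding the two error bounds leaves a success probability of $\frac12-\delta$.

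In this paper, we replace the two tail estimates by one comparison. Imagine an object that collides with the query with probability exactly $\alpha$. Each collision number below the threshold is much less likely for the true NN than for this object. Each remaining collision number is much less likely for a distant object than for this object. The two ranges together carry the imaginary object's whole distribution, so a single sum bounds the failure probability.

This proves the theorem with the constant $\frac12$ and no change to the algorithm or its parameters. We state explicitly the conditions on the shifts and on the NN distance that the original proof also needs. Both hold in the setting of [4], where the interval size is 1 and the data and query have integer coordinates in a common range $[0,t]$.

Section 2 fixes notation, and Section 3 describes C2LSH. Section 4 gives the proof, which Section 5 compares with the original. Section 6 discusses related work, and Section 7 concludes.

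## 2. PRELIMINARIES

### 2.1 Problem Settings

Let $D$ consist of $n$ objects in $\mathbb R^d$, and write $\|o,q\|$ for Euclidean distance. The query $q$ is fixed, and all probabilities refer to the choice of hash functions. Let $o^*$ be an NN of $q$ in $D$, and put $r^*=\|o^*,q\|$. Fix an integer $c\ge2$. An object $o\in D$ is a *$c^2$-approximate NN* if $\|o,q\|\le c^2r^*$. The numbers $1,c,c^2,\dots$ are called *levels*.

### 2.2 Locality-Sensitive Hashing Functions

Fix an interval size $w>0$, a level $M$, and a positive integer multiple $W$ of $wM$. Table $i$, for $1\le i\le m$, uses the function

$$h_i(o)=\left\lfloor\frac{\vec a_i\cdot\vec o+b_i}{w}\right\rfloor .$$

Here $\vec a_i$ is a standard Gaussian vector, $b_i$ is uniform on $[0,W)$, and all choices are independent.

Gan et al. take $M=c^{\lceil\log_c td\rceil}$, where $t$ is the largest coordinate, together with $W=w^2M$ and $w=1$. Our setting includes their choice of $W$ for every positive integer $w$. For other $w$, we require $W$ to be rounded up to a multiple of $wM$.

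The case $W=w$, $M=1$ is the hash function of Datar et al. [3]. Let $p(s)$ be its collision probability for two objects at distance $s$, and put $p_1=p(1)$ and $p_2=p(c)$. We will not need a formula for $p$.

## 3. COLLISION COUNTING LSH

### 3.1 Virtual Rehashing and Collision Numbers

At level $R$, table $i$ assigns $o$ to the bucket

$$H_i^R(o)=\left\lfloor\frac{h_i(o)}{R}\right\rfloor=\left\lfloor\frac{\vec a_i\cdot\vec o+b_i}{wR}\right\rfloor .\tag{1}$$

The two expressions agree because each is at least an integer $k$ exactly when $\vec a_i\cdot\vec o+b_i\ge kwR$. Thus the level-$R$ buckets are the cells of the grid $wR\,\mathbb Z$. Since $wcR\,\mathbb Z\subset wR\,\mathbb Z$, the buckets of $q$ are nested as the level grows.

The *collision number* of $o$ at level $R$ is

$$X_R(o)=\bigl|\{i: H_i^R(o)=H_i^R(q)\}\bigr| .$$

It is defined whether or not the search reaches level $R$.

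### 3.2 Parameters

Choose $p_2<\alpha<p_1$ and $0<\beta<1$, and let $l=\alpha m$ be the *collision threshold*. For $0<\delta<\frac12$, the number of tables in [4] is

$$m=\left\lceil\max\left(\frac{\ln(1/\delta)}{2(p_1-\alpha)^2},\ \frac{\ln(2/\beta)}{2(\alpha-p_2)^2}\right)\right\rceil .\tag{2}$$

### 3.3 Nearest Neighbor Algorithm

The theorem of [4] concerns the following 1-NN search, which we state without its pointer bookkeeping.

> **Algorithm 1.** Start with an empty candidate list $C$ and a zero counter for each object. For $R=1,c,c^2,\dots$:
>
> 1. (Test $C_1$.) If a member of $C$ is within distance $cR$ of $q$, return the member of $C$ nearest to $q$.
> 2. Read, one at a time, all unread level-1 buckets that lie inside the $m$ level-$R$ buckets of $q$. For each bucket:
>    - Increment the counter of every object in it, and add to $C$ those whose counter is at least $l$.
>    - (Test $C_2$.) If $|C|\ge\beta n+1$, return the member of $C$ nearest to $q$.

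Gan et al. read the buckets of a level in round-robin order. Our proof allows any order.

**Observation 1.** *Until level $R$ is finished, the counter of $o$ is at most $X_R(o)$. When level $R$ is finished, the two are equal.*

Indeed, by nesting, every bucket read so far lies inside a level-$R$ bucket of $q$. By the end of level $R$, each such level-1 bucket has been read exactly once.

## 4. THEORETICAL ANALYSIS

We first find the distribution of a collision number, then compare binomial terms, and finally bound the approximation ratio.

### 4.1 Theory of Virtual Rehashing

**LEMMA 1.** *Let $R\le M$ be a level and let $s=\|o,q\|>0$. Then $\Pr[H_i^R(o)=H_i^R(q)]=p(s/R)$. On $(0,\infty)$, the function $p$ is nonincreasing and takes values in $(0,1)$.*

PROOF. Let $U$ be the fractional part of $(\vec a_i\cdot\vec q+b_i)/(wR)$. Since $b_i/(wR)$ is uniform on an interval of integer length, $U$ is uniform on $[0,1)$ for every value of $\vec a_i$. Hence $U$ is independent of the standard normal variable $Z=\vec a_i\cdot(\vec o-\vec q)/s$. By (1), a collision occurs exactly when

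$$0\le U+\frac sR\cdot\frac Zw<1.\tag{3}$$

The probability of (3) lies in $(0,1)$ and, for fixed $w$, depends only on $s/R$. The case $W=w$, $R=M=1$ identifies it as $p(s/R)$. Since $U\in[0,1)$, decreasing $s/R$ preserves (3). □

### 4.2 Comparing Binomial Terms

For $0<x<1$ and $j\in\{0,\dots,m\}$, write $B_x(j)=\binom mj x^j(1-x)^{m-j}$.

**LEMMA 2.** *If $x\le\alpha\le j/m$ or $j/m\le\alpha\le x$, then*

$$B_x(j)\le e^{-2m(\alpha-x)^2}B_\alpha(j).$$

PROOF. Replacing $(x,\alpha,j)$ by $(1-x,1-\alpha,m-j)$ exchanges the two cases, so assume the first. Using $j\ge\alpha m$ and $y(1-y)\le\frac14$, we get

$$\ln\frac{B_\alpha(j)}{B_x(j)}=\int_x^\alpha\frac{j-my}{y(1-y)}\,dy\ \ge\ 4m\int_x^\alpha(\alpha-y)\,dy=2m(\alpha-x)^2.\qquad\square$$

### 4.3 Bound on Approximation Ratio

**THEOREM 1.** *In the setting of Sections 2 and 3, suppose that $r^*=0$ or $1/c\le r^*\le M$. For every $m\ge1$, Algorithm 1 halts and returns a $c^2$-approximate NN with probability at least $1-\varepsilon$, where*

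$$\varepsilon=\max\left(e^{-2m(p_1-\alpha)^2},\ \frac1\beta\,e^{-2m(\alpha-p_2)^2}\right).$$

*In particular, for $m$ as in (2), the success probability is at least $\frac12$.*

PROOF. If $r^*=0$, every bucket read at level 1 contains $o^*$. So $o^*$ enters $C$ during level 1, no later than any other object, and is returned.

Otherwise, let $R$ be the smallest level with $R\ge r^*$. Then $R\le M$ and $R\le cr^*$. Call an object *far* if its distance to $q$ exceeds $cR$. Every other object is a $c^2$-approximate NN. Say that the run *fails* if it returns a far object or never halts, and define

$$Y=\mathbf 1[X_R(o^*)<l]+\frac1{\beta n}\sum_{o\text{ far}}\mathbf 1[X_R(o)\ge l].$$

*Failure implies $Y\ge1$.* Consider a failing run at the moment when it halts or finishes level $R$, whichever comes first. Every member of $C$ is far. Otherwise the nearest member would not be far, and it would be returned either at this moment or by test $C_1$ at level $cR$. In particular, test $C_1$ has not stopped the run. Now apply Observation 1. If test $C_2$ has stopped the run, then more than $\beta n$ far objects have $X_R(o)\ge l$. If not, level $R$ is finished and $o^*\notin C$, so $X_R(o^*)<l$. In both cases $Y\ge1$.

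*The mean of $Y$ is at most $\varepsilon$.* Put $x_o=p(\|o,q\|/R)$. By Lemma 1 and the independence of the tables, $\Pr[X_R(o)=j]=B_{x_o}(j)$. Moreover, $x_{o^*}\ge p_1$, while $x_o\le p_2$ for each of the at most $n$ far objects. Applying Lemma 2 to every term gives

$$
\begin{aligned}
\Pr[\text{failure}]\le E[Y]&=\sum_{j<l}B_{x_{o^*}}(j)+\sum_{j\ge l}\frac1{\beta n}\sum_{o\text{ far}}B_{x_o}(j)\\
&\le\varepsilon\sum_{j<l}B_\alpha(j)+\varepsilon\sum_{j\ge l}B_\alpha(j)=\varepsilon .
\end{aligned}
$$

Finally, (2) gives $\varepsilon\le\max(\delta,\frac12)=\frac12$. □

## 5. COMPARISON WITH THE ORIGINAL ANALYSIS

### 5.1 Ingredients

Table 1 shows what replaces each part of the original argument.

**Table 1: Ingredients of the two proofs**

| Step | Gan et al. [4] | This paper |
|---|---|---|
| Sensitivity at level $R$ | An integral formula from [3], an observation from [10], and a rescaling argument | Condition (3) |
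| Nesting of buckets | Two chains of floor inequalities | Inclusion of two grids |
| Collision numbers | Hoeffding's inequality twice, and a monotonicity argument | The one-line integral in Lemma 2 |
| Total error | Markov's inequality, then a union bound | One expectation |
| Success bound under (2) | $\frac12-\delta$ | $\frac12$ |

The main saving is in the third row. Appendix A of [4] already differentiates $x^j(1-x)^{m-j}$, but uses only the sign of the derivative. Lemma 2 uses its size as well, which makes both applications of Hoeffding's inequality unnecessary. Because the comparison is made term by term, the two error bounds also combine as a maximum instead of a sum.

The event $Y<1$ says precisely that properties $\mathcal P_1$ (for $o^*$) and $\mathcal P_2$ of [4] both hold. The calculation therefore also gives them joint probability at least $\frac12$, the target stated in Section 3.3 of that paper.

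### 5.2 Hypotheses

The statement of Theorem 1 in [4] does not mention a range for $r^*$, but its proof uses one. The smallest power of $c$ bounding $r^*$ must be a level of the search, which requires $r^*>1/c$. That power must also be at most $M$ for Observation 2 of [4] to apply. Our theorem thus covers every query that the original proof covers.

If the data and query have integer coordinates in $[0,t]$, then $r^*=0$ or $1\le r^*\le t\sqrt d\le M$, so the hypothesis is automatic. For arbitrary real inputs, Appendix A shows that deleting either bound on $r^*$ makes the statement false.

## 6. RELATED WORK

The closest work is that of Gan et al. [4]. The algorithm, the choice of the level $R$, and the two bad events recorded by $Y$ are theirs. Analyzing LSH through two such events goes back to Indyk and Motwani [8]. QALSH [7] carries the analysis over to buckets centered at the query, and WLSH [6] reuses the two separate bounds of [4] for weighted distances. DB-LSH [11] and PDET-LSH [12] follow the same two-event outline for different algorithms and obtain the constant $\frac12-\frac1e$. Both also assume that the NN distance is at least the initial search radius.

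Our two lemmas use known ideas. Lemma 1 is the calculation of Datar et al. [3], stopped before the integration and combined with the long random shift of Tao et al. [10]. Lemma 2 merges the likelihood-ratio proof of the Chernoff bound (see Chen [1] and Mulzer [9, Section 3.4]) with the usual calculus proof of Pinsker's inequality for two outcomes. Controlling both errors of a test through one intermediate distribution is classical in hypothesis testing, where it underlies Chernoff's bound [2]. Our contribution is to reduce the analysis of C2LSH to one such comparison.

## 7. CONCLUSION

We have derived the $c^2$-approximation guarantee of C2LSH from one inequality between binomial terms and the identity $\sum_jB_\alpha(j)=1$. The proof is self-contained. For the original parameters and every query covered by the original analysis, it raises the guaranteed success probability from $\frac12-\delta$ to $\frac12$.

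## APPENDIX

## A. THE RANGE CONDITION CANNOT BE DROPPED

The proof of Theorem 1 does not depend on this appendix. We give two families of inputs on which the success probability tends to 0 as $n\to\infty$. Both use $c=2$ and the default settings of [4, Section 3.3.1]. These have $w=1$ and $\beta n=100$, and they give $m=\Theta(\log n)$ and $\alpha\to p_1$.

**Small distances.** Take $d=n$ and $q=0$. Let the objects be $o^*=(s/5)e_1$ and $se_2,\dots,se_n$, where the $e_k$ are the coordinate vectors and the constant $s\in(0,\frac12]$ is chosen below. Only $o^*$ is a 4-approximate NN.

Put $L=\lceil l\rceil$, so that $L\to\infty$ and $L\le K\ln n$ for a constant $K$ independent of $s$. The list $C$ is empty until the $L$-th bucket is read. It then consists of the objects that collide with $q$ at level 1 in all of the first $L$ tables. It contains $o^*$ with probability $p(s/5)^L\to0$.

Let $U_i$ be the fractional part of $b_i$, and put $g(u)=\Pr[0\le u+sZ<1]$ for a standard normal $Z$. Given the $U_i$, the other $n-1$ objects belong to $C$ independently, each with probability $G=\prod_{i\le L}g(U_i)$.

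For $0<u<1$, we have $g(u)\ge\Pr[0<Z<1]$, and $g(u)\to1$ as $s\to0$. By bounded convergence, we can fix $s$ with $E[-\ln g(U_1)]<1/(2K)$. The law of large numbers then gives $G\ge n^{-1/2}$ with probability tending to 1. Hence, with probability tending to 1, the list contains at least 101 objects but not $o^*$, and test $C_2$ returns a wrong answer.

**Large distances.** Take $d=1$, $q=-n$, and $n$ objects in $[1-1/n,\,1]$, one of them equal to 1. Then $M=W=1$. Since 0 belongs to every grid, table $i$ can produce a collision at some level only if

$$-\frac{b_i}{1-1/n}\le a_i\le\frac{b_i}{n}.$$

The probability of this event tends to $\Pr[-b_i\le a_i\le0]$. This limit equals $p_1/2$, by the symmetry $(U,Z)\mapsto(1-U,-Z)$ in (3). Since $\alpha\to p_1$ and $m\to\infty$, with probability tending to 1 fewer than $l$ tables ever produce a collision. In that event $C$ stays empty, and Algorithm 1 never halts.
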